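\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cc}{\mathcal{C}}

\begin{document}
\title{Extensible sampling from any distribution:\\
sharp rates at every sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For any probability measure on $[0,1]^d$ we construct one infinite random
sequence whose running averages are unbiased and accurate on all H\"older
classes at once. At smoothness $s$ the mean squared error is
$O(n^{-1-2s/d})$ for $s<d/2$ and $O(n^{-2})$ for $s>d/2$. At $s=d/2$ it is
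$O(n^{-2}\log n)$ in odd dimensions and $O(n^{-2}\log\log n)$ in even ones.
No equally weighted sequence improves any of these rates for all measures.
For Lipschitz integrands in the plane, the extensible grids of He and Owen
come with the bound $O(n^{-2}\log^2n)$ under the uniform distribution.
We get $O(n^{-2})$ for that distribution and $O(n^{-2}\log\log n)$ for every
other. The iterated logarithm is a cost of extensibility: it is absent when
$n$ is fixed in advance, and for one explicit measure every sequence incurs it.
\end{abstract}

\section{Introduction}

A quadrature rule is extensible if points can be added without discarding
those already used. In the simplest such rules, $\mu=\int f\,\mathrm d\pi$
is estimated by
$$\hat\mu_n=\frac1n\sum_{i=1}^nf(X_i),$$
where $X_1,X_2,\dots$ is a single sequence. Independent draws from $\pi$ give
a mean squared error (MSE) of order $1/n$. We ask how much better a dependent
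sequence can do, when neither $n$ nor the smoothness of $f$ is known
beforehand.

Our starting point is the main variance theorem of \citet{HO}, Theorem~4.6 in
their 2014 preprint. They take $\pi$ uniform on $[0,1]^d$ and map a scrambled
van der Corput sequence through the Hilbert curve. For Lipschitz $f$ they
bound the MSE by $O(n^{-1-2/d})$ when $d\ge3$, by $O(n^{-2}\log^2n)$ when
$d=2$, and by $O(n^{-2})$ when $d=1$. They also treat integrands with jumps.
Extra smoothness does not help their method: \citet{HZ} prove a lower bound of
order $n^{-1-2/d}$ for nonconstant continuously differentiable $f$.

Later work has relaxed one restriction or another. For fixed $n$, Hilbert
stratification applies to nonuniform measures \citep{GCW}, and \citet{LWDL}
show that its Lipschitz rate remains $O(n^{-1-2/d})$. Also for fixed $n$,
\citet{Ercan} uses vector balancing to get unbiased equal weight rules for
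general measures, and optimal Sobolev rates for the uniform one. For uniform
$\pi$, scrambled digital sequences exploit mixed smoothness and can be stopped
at any $n$ \citep{Owen97,Gerber}. So can the thinning methods of \citet{EJJ},
which build on \citet{BJ} and reach $n^{-2}$ up to logarithmic factors.
We know of no earlier result giving sharp rates for general measures along a
single sequence.

To state those rates, write $s=r+\alpha$ with integer $r\ge0$ and
$0<\alpha\le1$. Let $\norm f_s$ be the largest among the sup norms of the
derivatives of $f$ of order at most $r$ and the $\alpha$-H\"older constants of
those of order $r$. Let $\cc^s$ be the class with $\norm f_s<\infty$, so that
$\cc^1$ is the Lipschitz class. We show that the optimal MSE on $\cc^s$, for
the least favorable $\pi$, has order
\begin{equation}\label{rate}
\psi(n)=\begin{cases}
n^{-1-2s/d},& s<d/2,\\
n^{-2}\log\log n,& s=d/2,\ d\text{ even},\\
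n^{-2}\log n,& s=d/2,\ d\text{ odd},\\
n^{-2},& s>d/2.
\end{cases}
\end{equation}
The second line, which contains Lipschitz functions in the plane, is the most
delicate in both directions.

Section~\ref{sec:con} constructs the sequence. Section~\ref{sec:disc} shows
that in the uniform case its star-discrepancy is $O(n^{-1}\log^{d+1}n)$,
compared with $O(n^{-1/d})$ for extensible grids when $d\ge2$.
Section~\ref{sec:var} proves our main theorem, the upper bound \eqref{rate}.
There we also remove the iterated logarithm for densities bounded above and
below, and cover discontinuous integrands. Section~\ref{sec:low} has the
matching lower bounds. Section~\ref{sec:dis} compares extensible and fixed
sample size rules.

\section{Balanced Sequences}\label{sec:con}

Throughout, $\pi$ is a Borel probability measure on $[0,1]^d$. We write
$\pi(f)$ for $\int f\,\mathrm d\pi$, $\pi_Y$ for $\pi$ conditioned on a set
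$Y$, and
$$\Delta_n(f)=\sum_{i=1}^nf(X_i)-n\pi(f)=n(\hat\mu_n-\mu).$$
Positive constants $c,C$ may change from line to line. Unless we say otherwise
they depend only on $d$ and $s$. A rule is \emph{online} if its $i$'th output
uses only the first $i$ inputs and its own randomness.

\subsection{Balanced Selection}

A bound like the next one was first obtained by \citet{KRR}. The construction
is that of \citet{AA}, who couples three Gaussian fixed point walks in the
sense of \citet{LSS}. We include the argument for completeness.

\begin{lem}\label{signs}
Let $v_1,v_2,\dots$ be fixed, finitely supported vectors in the unit ball of
$\ell^2$. There is an online rule for random signs $\epsilon_i$ such that
$\E\epsilon_i=0$ and, for all $n$ and $u\in\ell^2$,
$$\E\exp\Bigl(\sum_{i\le n}\epsilon_i\ip u{v_i}\Bigr)\le\exp(18\norm u^2).$$
In particular $\E(\sum_{i\le n}\epsilon_i\ip u{v_i})^2\le36\norm u^2$.
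\end{lem}
\begin{proof}
Start three vectors $G^1,G^2,G^3$ with independent $N(0,1)$ coordinates.
When $v$ arrives, move $G^j$ to $G^j+\sigma_jv$, where
$\sigma_j\in\{-1,0,1\}$ equals $1$ and $-1$ with probabilities
$$a_j=\tfrac13\min\bigl(1,e^{-\ip{G^j}v-\norm v^2/2}\bigr),\qquad
b_j=\tfrac13\min\bigl(1,e^{\ip{G^j}v-\norm v^2/2}\bigr).$$
This is a Metropolis step. It keeps $G^j$ standard Gaussian, and
$\E\sigma_j=0$. Either one of the two minima is $1$, or they sum to at least
$2e^{-1/2}>1$. Hence $1/3\le a_j+b_j\le2/3$.

We couple the moves so that $\epsilon=\sigma_1+\sigma_2+\sigma_3$ is $\pm1$.
Let $\tau=(\sum_j(a_j+b_j)-1)/2$. Then $0\le\tau\le a_j+b_j$ for each $j$, and
both $\sum_ja_j$ and $\sum_jb_j$ are at least $2\tau$. It follows that there
are $t_j\in[\max(0,\tau-b_j),\min(\tau,a_j)]$ with
$\tau\le\sum_jt_j\le2\tau$. Lay arcs of lengths $t_1,t_2,t_3$ end to end around
a circle of length $\tau$. They cover it at least once and at most twice.
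With probability $\tau$, pick a uniform point of the circle, and set
$\sigma_j=1$ if it lies on arc $j$ and $\sigma_j=-1$ if not. Otherwise move
just one walk, giving $\sigma_j=1$ probability $a_j-t_j$ and $\sigma_j=-1$
probability $b_j-\tau+t_j$. These probabilities total $1$ and have the
required margins.

Now $\sum_{i\le n}\epsilon_iv_i$ is the sum of the three current states minus
the three initial ones. H\"older's inequality for these six standard Gaussian
vectors gives the first bound. Replacing $u$ by $tu$ and letting $t\to0$ gives
the second.
\end{proof}

Repeated halving turns signs into samples. This device is standard, and
\citet[Theorem~1.6]{Ercan} has a fixed $n$ counterpart of the following lemma.

\begin{lem}\label{select}
Let $\Phi$ map a countable set to finitely supported vectors in the unit ball
of $\ell^2$, and let $\nu_1,\nu_2,\dots$ be distributions on that set. There
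is an online rule producing $Y_i\sim\nu_i$ such that, for all $n$, all
$u\in\ell^2$ and all square integrable $g$,
\begin{align}
\E\exp\Bigl(\sum_{i\le n}\ip u{\Phi(Y_i)-\E\Phi(Y_i)}\Bigr)
&\le\exp(49\norm u^2),\label{sel1}\\
\var\Bigl(\sum_{i\le n}g(Y_i)\Bigr)&\le145\sum_{i\le n}\var_{\nu_i}(g).
\label{sel2}
\end{align}
\end{lem}
\begin{proof}
Draw $2^{m_i}$ independent candidates from $\nu_i$, where
$m_i=\lceil2\log_2i\rceil$. For $m=m_i,\dots,1$, stage $m$ pairs up the $2^m$
remaining candidates in a fixed way. From a pair $(y,y')$ it keeps $y$ if
$\epsilon=1$ and $y'$ if $\epsilon=-1$. The last survivor is $Y_i$.

Each stage $m$ has its own independent copy of the rule in Lemma~\ref{signs},
shared by all $i$ and fed in increasing order of $i$. The vector for a pair is
$2^{-1/2}\bigl((\Phi(y)-\Phi(y'))/2,\,e\bigr)$, where $e$ is a new unit
coordinate vector belonging to that pair alone. Given the candidates and the
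stages above $m$, these vectors are fixed and the signs have mean zero.
So every survivor has law $\nu_i$.

Consider the sum over $i\le n$ of the average of $g$ over the remaining
candidates for $i$. Stage $m$ changes it by the martingale difference
$$W_m=2^{1-m}\sum_{\text{pairs}}\epsilon\,\frac{g(y)-g(y')}2.$$
For $g=\ip u\Phi$, Lemma~\ref{signs} bounds the conditional mean of $e^{W_m}$
by $\exp(36\cdot4^{1-m}\norm u^2)$. By Hoeffding's lemma the initial draw
contributes at most
$\exp(\norm u^2\sum_i2^{-m_i}/2)\le\exp(\norm u^2)$. Multiplying gives
\eqref{sel1}. For general $g$ we use the new coordinates instead, and get
$$\E W_m^2\le72\cdot4^{1-m}\sum_{\text{pairs}}\frac{\E(g(y)-g(y'))^2}4
\le72\cdot2^{1-m}\sum_{i\le n}\var_{\nu_i}(g).$$
Summing over $m$ and adding the variance of the initial draw gives \eqref{sel2}.
\end{proof}

\subsection{Spines}

The dyadic cubes of side $2^{-k}$ form generation $k$. We take them half open,
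but closed where a coordinate equals $1$, so that each generation partitions
$Q_0=[0,1]^d$. Write $|R|$ for the generation of $R$ and $\hat R$ for its
parent. We group the cubes by a version of the heavy path decomposition of
\citet{ST}.

A cube $R\ne Q_0$ is \emph{heavy} if $\pi(R)>\frac23\pi(\hat R)$. All other
cubes, including $Q_0$, are \emph{light}. A cube has at most one heavy child.
The \emph{spine} of a light cube $T$ consists of $T$, its heavy child, the
heavy child of that one, and so on for as long as they exist. Fix a point
$z_T$ in the closure of every cube of the spine. The \emph{pieces} of $T$ are
the light children of the cubes on its spine, together with $\{z_T\}$ if the
spine is infinite and has nonempty intersection. They partition $T$.
A singleton is its own only piece.

Let $\cp_0=\{Q_0\}$, and let $\cp_\rho$ consist of the pieces of the members of
$\cp_{\rho-1}$. These are nested countable partitions, and the sets in
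$\cp_\rho$ have diameter at most $\sqrt d\,2^{-\rho}$. Each light cube $T$
belongs to exactly one $\cp_\rho$. We put $\rho(R)=\rho$ for all $R$ on its
spine. If $S$ is light and $R\supsetneq S$, then
\begin{equation}\label{depth}
1\le\rho(S)-\rho(R)\le|S|-|R|.
\end{equation}
The masses of nested light cubes fall by a factor of at least $2/3$ at each
step. Therefore, for any cube $R$ of positive mass,
\begin{equation}\label{mass}
\sum_{S\supseteq R,\ S\text{ light}}\frac{\pi(R)}{\pi(S)}\le3.
\end{equation}

\subsection{The Sequence}

Let $\mathbb P$ be the space of polynomials of degree at most $d$, and let
$\norm p_R^2$ be the Lebesgue average of $p^2$ over $R$. By scaling and the
equivalence of norms on $\mathbb P$,
\begin{equation}\label{poly}
\sup_R|p|\le C\norm p_R,\qquad\sup_R\norm{\nabla p}\le C2^{|R|}\norm p_R .
\end{equation}
Put $L_k=\lceil2\log_2(k+2)\rceil$. Suppose that $S$ is a light cube of
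positive mass, that $|S|=k$, and that $S$ is a piece of $T$. Its feature vector
$\Phi(S)$ has the following entries, and zeros elsewhere.
\begin{itemize}
\item F(1): Coordinate $(1,S)$ equals $1$.
\item F(2): For each cube $R\supsetneq S$, block $(2,R)$ is a copy of the
Euclidean space $(\mathbb P,\norm\cdot_R)$. It holds the vector representing
the linear functional
$$p\mapsto2^{(\rho(S)-\rho(R))/2}\bigl(\pi_S(p)-p(z_T)\bigr).$$
\item F(3): For each $R$ on the spine of $T$ with $k\le|R|<k+L_k$, coordinate
$(3,R)$ equals $L_{|R|}^{-1/2}$.
\item F(4): For each of the $(k+1)^d$ products $B\supseteq S$ of dyadic
intervals, coordinate $(4,B)$ equals $(k+1)^{-d/2}$.
\end{itemize}
Both $S$ and $z_T$ lie in the closure of $\hat S$. So by \eqref{depth} and
\eqref{poly}, block $(2,R)$ has norm at most $C2^{-(k-|R|)/2}$. Each of F(1),
F(3) and F(4) has norm at most $1$. Thus $\norm{\Phi(S)}\le C$. For all other
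sets we put $\Phi=0$.

The points are located in rounds. Let $Y_{i,0}=Q_0$ for all $i$. In round
$\rho\ge1$, let $\nu_i$ give each piece $Y$ of $Y_{i,\rho-1}$ the probability
$\pi(Y)/\pi(Y_{i,\rho-1})$. Apply a new independent copy of
Lemma~\ref{select}, with features $\Phi/C$, to get
$Y_{1,\rho},Y_{2,\rho},\dots$. For each $i$, the chain
$(Y_{i,\rho})_{\rho\ge0}$ has the same law as the chain of cells containing a
point drawn from $\pi$. Its intersection is then almost surely a single point
$X_i$, and $X_i\sim\pi$. We call $(X_i)$ the \emph{balanced sequence} for $\pi$.
It is generated online and does not depend on $n$, $s$ or $f$.

Say that vectors $u_1,u_2,\dots$ \emph{represent} a bounded function $F$ if,
for each $\rho\ge1$ and each $Y\in\cp_\rho$ of positive mass,
$\pi_Y(F)-\ip{u_\rho}{\Phi(Y)}$ depends only on the member of $\cp_{\rho-1}$
containing $Y$. We call $\sum_\rho\norm{u_\rho}^2$ the \emph{cost}.

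\begin{lem}\label{transfer}
For the balanced sequence and $f\in L^2(\pi)$,
\begin{equation}\label{mc}
\E\Delta_n(f)^2\le145\,n\var_\pi(f).
\end{equation}
If $F$ has a representation of cost $V$, then for all $n$ and all real $t$,
$$\E e^{t\Delta_n(F)}\le e^{Ct^2V}\quad\text{and}\quad\E\Delta_n(F)^2\le CV.$$
\end{lem}
\begin{proof}
The partitions $\cp_\rho$ generate the Borel sets, so martingale convergence
gives, almost surely and in $L^2$,
$$\Delta_n(f)=\sum_{\rho\ge1}Z_\rho,\qquad
Z_\rho=\sum_{i\le n}\bigl(\pi_{Y_{i,\rho}}(f)-\pi_{Y_{i,\rho-1}}(f)\bigr).$$
Given the earlier rounds, each summand of $Z_\rho$ has mean zero. Hence the
$Z_\rho$ are orthogonal, and by \eqref{sel2} $\E Z_\rho^2$ is at most $145$
times its value under independent sampling. This proves \eqref{mc}.
When $f=F$, $Z_\rho$ is $\sum_{i\le n}\ip{u_\rho}{\Phi(Y_{i,\rho})}$ minus its
conditional mean. Apply \eqref{sel1} one round at a time, and then Fatou's
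lemma. The second moment bound follows on letting $t\to0$.
\end{proof}

\section{Star-discrepancy}\label{sec:disc}

For uniform $\pi$, the star-discrepancy is
$D_n^*=\sup_{a\in[0,1]^d}|\Delta_n(1_{[0,a)})|/n$. The next bound has the same
order as that of \citet{EJJ}, and is one logarithm above that of classical low
discrepancy sequences. Its purpose is to show that our variance bounds are not
bought with poor equidistribution.

\begin{thm}\label{disc}
If $\pi$ is uniform, then the balanced sequence has
$D_n^*=O(n^{-1}\log^{d+1}n)$ with probability one.
\end{thm}
\begin{proof}
No cube is heavy, so $\cp_k$ is generation $k$. Let $J=\lceil\log_2n\rceil$
and $F=1_{[0,a)}$, where the coordinates of $a$ are multiples of $2^{-J}$.
We ignore the null set where some coordinate equals $1$.

For $|S|=k\le J$, the function $S\mapsto\pi_S(F)$ is a convex combination of
indicators of $S\subseteq[0,a')$. Here $a'$ is obtained by rounding each
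coordinate of $a$ up or down to a multiple of $2^{-k}$. Each $[0,a')$ is a
disjoint union of at most $(k+1)^d$ dyadic boxes with sides at least $2^{-k}$.
By F(4), $\pi_S(F)=\ip{u_k}{\Phi(S)}$ for some $u_k$ with
$\norm{u_k}^2\le(k+1)^{2d}$. For $k>J$ take $u_k=0$. The cost is at most
$CJ^{2d+1}$.

By Lemma~\ref{transfer} and a union bound over at most $(2n+1)^d$ corners,
all these $F$ satisfy $|\Delta_n(F)|\le CJ^{d+1}$ with probability at least
$1-n^{-2}$. Any other anchored box lies between two of these whose volumes
differ by at most $d/n$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\section{Variance}\label{sec:var}

We first bound the variance for piecewise polynomials, uniformly in $n$.
General integrands are then approximated at a resolution that depends on $n$.
Call $\pi$ \emph{regular} if it has a density between $1/\kappa$ and $\kappa$
on $[0,1]^d$, for some finite $\kappa$.

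\subsection{Piecewise Polynomials}

Let $F=\sum_{|R|\le J}1_R\delta_R$ with $\delta_R\in\mathbb P$, and put
$\delta_R=0$ for $|R|>J$. Define
$$c_R=\sup_R|\delta_R|,\qquad\gamma_k=\sum_{j\ge k}\max_{|R|=j}c_R .$$

\begin{thm}\label{pp}
For every $\pi$ and every $n$, the balanced sequence satisfies
\begin{align}
\E\Delta_n(F)^2&\le C\sum_{k=0}^J2^{dk}\gamma_k^2,\label{pp1}\\
\E\Delta_n(F)^2&\le CL_J\sum_Rc_R^2+C\sum_{k=0}^J2^{dk}\gamma_{k+L_k}^2.
\label{pp2}
\end{align}
If $\pi$ is regular, then with a constant that also depends on $\kappa$,
\begin{equation}\label{pp3}
\E\Delta_n(F)^2\le C\sum_Rc_R^2.
\end{equation}
\end{thm}
\begin{proof}
By Lemma~\ref{transfer} it is enough to find representations with these costs.
For a light cube $T$, let $b_T$ be the sum of $\delta_R(z_T)$ over all $R$ that
contain $T$ or lie on its spine. We will arrange that
$\ip{u_\rho}{\Phi(Y)}=\pi_Y(F)-b_T$ whenever $Y\in\cp_\rho$ is a piece of $T$
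with positive mass. For the piece $\{z_T\}$ both sides are zero. For a light
piece $S$ we have $\pi_S(F)-b_T=U_S+V_S-W_S$, where
\begin{gather*}
U_S=\sum_{R\supsetneq S}\bigl(\pi_S(\delta_R)-\delta_R(z_T)\bigr),\qquad
V_S=\sum_{R\subseteq S}\pi_S(1_R\delta_R),\\
W_S=\sum_{R\text{ on the spine of }T,\ |R|\ge|S|}\delta_R(z_T).
\end{gather*}
Sums over $S$ below run over light cubes of positive mass other than $Q_0$.

In all three cases we put $2^{-(\rho-\rho(R))/2}\delta_R$ in block $(2,R)$ of
$u_\rho$, for every $R$ and every $\rho>\rho(R)$. By F(2) this produces $U_S$
for all $S$ at once. It costs at most
$\sum_Rc_R^2\sum_{m\ge1}2^{-m}=\sum_Rc_R^2$.

For \eqref{pp1}, put $V_S-W_S$ in coordinate $(1,S)$ of $u_{\rho(S)}$.
Both $|V_S|$ and $|W_S|$ are at most $\gamma_{|S|}$, and generation $k$ has
$2^{dk}$ cubes. Since $c_R\le\gamma_{|R|}$ as well, \eqref{pp1} follows.

For \eqref{pp2}, write $V_S=V_S'+V_S''$ and $W_S=W_S'+W_S''$. A single prime
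collects the terms with $|R|<|S|+L_{|S|}$. For each light $T$ and each $R$ on
its spine, put $-L_{|R|}^{1/2}\delta_R(z_T)$ in coordinate $(3,R)$ of
$u_{\rho(T)+1}$. By F(3) this produces $-W_S'$ for all $S$, at a cost of at
most $L_J\sum_Rc_R^2$. The remainder $V_S'+V_S''-W_S''$ goes in coordinate
$(1,S)$ of $u_{\rho(S)}$, and it vanishes if $|S|>J$. We have
$|V_S''|,|W_S''|\le\gamma_{|S|+L_{|S|}}$, which accounts for the last sum in
\eqref{pp2}. The weights $\pi(R)/\pi(S)$ add up to $1$ within each generation,
so Cauchy--Schwarz and \eqref{mass} give
$$\sum_S(V_S')^2\le L_J\sum_S\sum_{R\subseteq S}\frac{\pi(R)}{\pi(S)}c_R^2
\le3L_J\sum_Rc_R^2 .$$

For \eqref{pp3} we reuse the first representation. Regularity gives
$\pi(R)/\pi(S)\le\kappa^22^{-(|R|-|S|)}$ for $R\subseteq S$. A spine with $m$
heavy cubes therefore has $(2/3)^m\le\kappa^22^{-m}$. So each spine has a
bounded number of cubes and of pieces, and $\sum_SW_S^2\le C\sum_Rc_R^2$.
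Applying Cauchy--Schwarz with the weights
$2^{-(|R|-|S|)/2}\pi(R)/\pi(S)$, whose sum is bounded, we get
$$V_S^2\le C\sum_{R\subseteq S}2^{(|R|-|S|)/2}\frac{\pi(R)}{\pi(S)}c_R^2
\le C\sum_{R\subseteq S}2^{-(|R|-|S|)/2}c_R^2 .$$
Summing over $S$ proves \eqref{pp3}.
\end{proof}

\subsection{H\"older and Discontinuous Integrands}

Say that a Borel set $\Omega\subseteq[0,1]^d$ has \emph{Minkowski boundary} if
the $\varepsilon$-neighborhood of $\partial\Omega$ has volume $O(\varepsilon)$
as $\varepsilon\downarrow0$. This includes the sets considered by \citet{HO}.

\begin{thm}\label{main}
Let $\pi$ be any Borel probability measure on $[0,1]^d$, and let $\hat\mu_n$ be
computed from its balanced sequence. Then $\hat\mu_n$ is unbiased, and
$\var(\hat\mu_n)\le145\var_\pi(f)/n$ for all $f\in L^2(\pi)$. For all $s>0$,
$f\in\cc^s$ and $n\ge3$,
\begin{equation}\label{upper}
\var(\hat\mu_n)\le C\norm f_s^2\,\psi(n),
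\end{equation}
where $\psi$ is given by \eqref{rate} and $C$ depends only on $d$ and $s$.

Suppose in addition that $\pi$ is regular. Then the factor $\log\log n$ can be
dropped from $\psi$, with $C$ depending also on $\kappa$. Moreover, if
$f=g1_\Omega$ with $g$ Lipschitz and $\Omega$ having Minkowski boundary, then
\begin{equation}\label{jump}
\var(\hat\mu_n)=\begin{cases}O(n^{-1-1/d}),&d\ge2,\\
O(n^{-2}\log n),&d=1.\end{cases}
\end{equation}
\end{thm}
\begin{proof}
The first two claims follow from $X_i\sim\pi$ and \eqref{mc}. For the rest, let
$p_R$ be the projection of $f$ on $\mathbb P$ in $L^2(R,\mathrm dx)$. Put
$\delta_{Q_0}=p_{Q_0}$ and $\delta_R=p_R-p_{\hat R}$. Then
$f_k=\sum_{|R|\le k}1_R\delta_R$ equals $p_R$ on each cube $R$ of generation
$k$. Let $J$ be the least integer with $2^{dJ}\ge n$. By \eqref{mc},
\begin{equation}\label{split}
n^2\var(\hat\mu_n)\le2\,\E\Delta_n(f_J)^2+290\,n\,\pi\bigl((f-f_J)^2\bigr).
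\end{equation}

For \eqref{upper} we may suppose that $\norm f_s\le1$. We may also suppose that
$s\le d$, because $\psi$ is the same for all $s>d/2$. By \eqref{poly} the
projections are uniformly bounded in sup norm, so Taylor's theorem gives
$\sup_R|f-p_R|\le C2^{-s|R|}$. Hence $c_R\le C2^{-s|R|}$ and
$\gamma_k\le C2^{-sk}$, and the last term of \eqref{split} is at most
$Cn^{1-2s/d}$. From \eqref{pp1},
$$\E\Delta_n(f_J)^2\le C\sum_{k=0}^J2^{(d-2s)k}.$$
The sum is $O(n^{1-2s/d})$, $O(\log n)$ or $O(1)$ according as $s<d/2$, $s=d/2$
or $s>d/2$. This proves three of the four cases.

Now let $d$ be even and $s=d/2$. We claim that
\begin{equation}\label{square}
\sum_Rc_R^2\le C.
\end{equation}
Because $s$ is an integer, $f$ has bounded weak derivatives up to order $s$.
Thus it extends to a function in the Sobolev space $H^s(\mathbb R^d)$ with norm
at most $C$ \citep[Chapter~VI]{Stein}. Let $\hat f$ be the Fourier transform of
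the extension, and let $g_k$ be its part with frequencies $\norm\xi\le2^k$.
On a cube of generation $k$, repeated use of the Poincar\'e inequality puts
$g_k$ within $C2^{-k(d+1)}\norm{D^{d+1}g_k}_{L^2}$ of $\mathbb P$, both norms
being taken on that cube. Since $f_k$ is the best piecewise polynomial
approximation to $f$,
$$\norm{f-f_k}_{L^2(Q_0)}^2\le
C\int|\hat f(\xi)|^2\min\bigl(1,(2^{-k}\norm\xi)^{2d+2}\bigr)\,\mathrm d\xi .$$
By \eqref{poly},
$\sum_{|R|=k}c_R^2\le C2^{dk}\norm{f_k-f_{k-1}}_{L^2(Q_0)}^2$ for $k\ge1$. Also
$$\sum_{k\ge0}2^{dk}\min\bigl(1,(2^{-k}\norm\xi)^{2d+2}\bigr)
\le C\norm\xi^d=C\norm\xi^{2s}.$$
Together these prove \eqref{square}. Next,
$$\sum_k2^{dk}\gamma_{k+L_k}^2\le C\sum_k2^{-dL_k}\le C\sum_k(k+2)^{-2}\le C.$$
So \eqref{pp2} gives $\E\Delta_n(f_J)^2\le CL_J\le C\log\log n$, which
completes \eqref{upper}. For regular $\pi$, \eqref{pp3} and \eqref{square} give
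$\E\Delta_n(f_J)^2\le C$ instead.

Finally let $f=g1_\Omega$, and allow constants to depend on $g$, $\Omega$ and
$\kappa$. At most $C2^{(d-1)k}$ cubes of generation $k$ have a parent whose
closure meets $\partial\Omega$. On those, $c_R$ and $\sup_R|f-p_R|$ are at most
$C$. On the others they are at most $C2^{-k}$. Thus
$\sum_{|R|\le J}c_R^2\le C\sum_{k\le J}2^{(d-1)k}$ and
$\pi((f-f_J)^2)\le C2^{-J}$. Now \eqref{jump} follows from \eqref{pp3} and
\eqref{split}.
\end{proof}

\begin{rem}
For uniform $\pi$, Theorem~\ref{main} contains every rate in Theorem~4.6 of
\citet{HO}. It removes $\log^2n$ from their Lipschitz bound for $d=2$, and
$\log n$ from their discontinuous bound for $d=1$. For $d\ge3$ and $s>1$ it
gains a power of $n$.
\end{rem}

\begin{rem}\label{hilbertlog}
A sharper analysis of extensible grids could not give our bounds for $d=2$.
Take base $2$, $f(x)=x_1+x_2$ and $n=(4^m-1)/3$. Let $H$ be the Hilbert curve,
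and expand $f\circ H$ in Haar functions $h_I$ with values $\pm1$ on dyadic
intervals $I$. The sums of the $h_I$ over the scrambled points are
uncorrelated. Each is $\pm1$ if $I$ holds an odd number of points, and $0$
otherwise. If $I$ has length $4^{-k}$, then $H$ maps its halves onto the halves
of a square of side $2^{-k}$, so the coefficient of $h_I$ is $\pm2^{-k-2}$.
For $1\le k\le m$, the counts in these intervals take two consecutive values,
the larger one $(4^k-1)/3$ times. At least $4^{k-1}$ counts are then odd, and
so $n^2\var(\hat\mu_n)\ge m/64$, which has order $\log n$.
\end{rem}

\section{Lower Bounds}\label{sec:low}

In this section $(X_i)$ is any random sequence in $[0,1]^d$ chosen
independently of the integrand. It may be biased or deterministic. Let
$$A_N^2=\max_{N\le n\le4N}\ \sup_{\norm f_s\le1}\E\Delta_n(f)^2 .$$
Write $a_Q$ for the center of a dyadic cube $Q$, and define the probability
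measure $\pi^*$ by
$$\pi^*(\{a_Q\})=2^{-(d+1)|Q|-1}\quad\text{for every dyadic cube }Q.$$
The interior of $Q$ contains the centers of its subcubes and no others.
Its mass is therefore $2\pi^*(\{a_Q\})$.

The first step shows that a bump which is visited only occasionally forces
the running error to fluctuate by about its height.

\begin{lem}\label{bump}
Let $\phi\ge0$ be bounded, and let $\theta\in\cc^s$ have $0\le\theta\le1$ and
$w=\pi(\theta)$. Suppose that $\phi\ge h>0$ wherever $\theta>0$, and that for
some $\beta\ge1$,
\begin{equation}\label{bumpcond}
\pi(\phi)\le\beta hw,\qquad2\beta w\le1,\qquad Nw\ge1+4A_N\norm\theta_s .
\end{equation}
Then $\sum_{n=N}^{4N}\E\Delta_n(\phi)^2\ge Nh^2/(128\beta)$.
\end{lem}
\begin{proof}
Call $i$ a visit if $\theta(X_i)>0$. The number $M$ of visits in $(2N,3N]$ is
at least $Nw+\Delta_{3N}(\theta)-\Delta_{2N}(\theta)$. Hence
$\E M\ge Nw-2A_N\norm\theta_s\ge Nw/2$.

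Let $m=\lfloor1/(2\beta w)\rfloor$, so that $1/(4\beta w)\le m\le N$ and
$m\pi(\phi)\le h/2$. If $(n,n+m]$ contains $z\ge1$ visits, then
$\Delta_{n+m}(\phi)-\Delta_n(\phi)\ge hz-h/2\ge hz/2$. So the square of this
increment is at least $h^2z/4$, which is also true when $z=0$. Each visit in
$(2N,3N]$ lies in $m$ such windows with $N\le n<3N$. It follows that
$$4\sum_{n=N}^{4N}\Delta_n(\phi)^2\ge
\sum_{n=N}^{3N-1}\bigl(\Delta_{n+m}(\phi)-\Delta_n(\phi)\bigr)^2
\ge\frac{h^2mM}4 .$$
Take expectations.
\end{proof}

We add many bumps with random signs, in the spirit of \citet{Bak} and of the
orthogonal function method of \citet{Roth}. In the even critical case we use
logarithmic bumps and a stopping rule. The idea for these comes from the
example of Jones and Fang \citep{Fang}, which shows that the square function
estimate of \citet{Dor} for Lipschitz functions fails in sup norm.

\begin{thm}\label{lower}
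Let $\pi=\pi^*$ if $d$ is even and $s=d/2$, and let $\pi$ be uniform otherwise.
There are $c>0$ and $N_0$, depending only on $d$ and $s$, with the following
property. For every random sequence and every $N\ge N_0$, some $n\in[N,4N]$ has
$$\sup_{\norm f_s\le1}\E(\hat\mu_n-\mu)^2\ge c\,\psi(n).$$
For uniform $\pi$ the bound $cn^{-2}$ holds in this sense for every $s$.
\end{thm}
\begin{proof}
We must show that $A_N^2\ge cN^2\psi(N)$, and we may assume that
$A_N\le N^{1/2}$. Fix a smooth $\theta_0$ with values in $[0,1]$, equal to $1$
on $\norm x\le1/4$ and with compact support in $\norm x<1/2$. Let
$$\theta_{Q,j}(x)=\theta_0\bigl(2^{|Q|+j}(x-a_Q)\bigr),\qquad j\ge0.$$
It is supported in the interior of $Q$, and it equals $1$ on the support of
$\theta_{Q,j+1}$. Let $\epsilon_Q$ be independent fair signs, independent of
the sequence.

Suppose that $f=\sum_Q\xi_Q\phi_Q$ is a finite sum with $\norm f_s\le C$
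always, where the $\xi_Q$ are functions of the signs and
$\E\xi_Q\xi_{Q'}=0$ for $Q\ne Q'$. Then for $N\le n\le4N$,
\begin{equation}\label{orth}
CA_N^2\ge\E\Delta_n(f)^2=\sum_Q\E\xi_Q^2\;\E\Delta_n(\phi_Q)^2 .
\end{equation}
If Lemma~\ref{bump} applies to each $\phi_Q$, with height $h_Q$ and
$\beta\le2^d$, then averaging over $n$ gives
\begin{equation}\label{heights}
A_N^2\ge c\sum_Qh_Q^2\,\E\xi_Q^2 .
\end{equation}

\emph{Uniform measure.} Take $\xi_Q=\epsilon_Q$ and
$\phi_Q=2^{-s|Q|}\theta_{Q,0}$. The sum over any one generation has
$\norm f_s\le C$. For $s<d/2$, use the first generation $k$ with
$2^{dk}\ge2N$. At least half of its cubes contain none of $X_1,\dots,X_N$, and
for those $|\Delta_N(\phi_Q)|\ge c2^{-sk}$. So \eqref{orth} gives
$A_N^2\ge cN^{1-2s/d}$. This is Bakhvalov's argument.

In the remaining cases we apply Lemma~\ref{bump} with $\theta=\theta_{Q,1}$,
$h_Q=2^{-s|Q|}$ and $\beta=2^d$. The first two conditions in \eqref{bumpcond}
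hold when $|Q|\ge1$. For any $s$, using generation $1$ alone, the third holds
for large $N$, and \eqref{heights} gives $A_N^2\ge c$. Compare \citet{Owen16}
on this barrier.

If $d$ is odd and $s=d/2=r+1/2$, use generations $1$ to
$K=\lfloor\log_2(N)/(4d)\rfloor$. Then $Nw\ge cN^{3/4}$ and
$\norm\theta_s\le CN^{1/8}$, so the third condition again holds for large $N$.
Between $x$ and $y$, the $r$'th derivatives of the generation $k$ part of $f$
change by at most $C\min(2^{-k/2},2^{k/2}\norm{x-y})$. Summing over $k$ gives
$C\norm{x-y}^{1/2}$, and so $\norm f_s\le C$. Each generation contributes $1$
to $\sum_Qh_Q^2$. Thus $A_N^2\ge cK\ge c\log N$.

\emph{The measure $\pi^*$.} Here $s=d/2$ is an integer. Let $L$ be the largest
integer with $2^{dL}\le\sqrt{\log N}$, and let $K=\lfloor2^{dL}/L\rfloor$.
We use the generations $k=L,2L,\dots,KL$. For $|Q|=k$ and a small constant
$\eta>0$, put
$$\phi_Q=\eta2^{-s(k+L)}\sum_{j=0}^{L-1}\theta_{Q,j},\qquad
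h_Q=\eta L2^{-s(k+L)} .$$
Then $0\le\phi_Q\le h_Q$, and $\phi_Q=h_Q$ on the support of
$\theta=\theta_{Q,L}$. Here $w$ lies between $2^{-(d+1)k-1}$ and $2^{-(d+1)k}$,
and $\pi^*(\phi_Q)\le2h_Qw$. Because $k+L\le2\sqrt{\log N}$, both $1/w$ and
$\norm\theta_s$ are $N^{o(1)}$. So \eqref{bumpcond} holds with $\beta=2$ for
large $N$.

Let $|D^sg|$ be the Euclidean norm of the array of derivatives of order $s$.
The derivatives of the $L$ terms of $\phi_Q$ live on disjoint annuli. Since
$2s=d$, the integral $\int|D^s\theta_{Q,j}|^2\,\mathrm dx$ does not depend on
$Q$ or $j$. Hence, with $C$ free of $\eta$,
\begin{equation}\label{phibounds}
\begin{gathered}
|D^s\phi_Q|\le C\eta,\qquad|D^{s+1}\phi_Q|\le C\eta2^{k+L},\\
\int|D^s\phi_Q|^2\,\mathrm dx\le C\eta^2L2^{-d(k+L)} .
\end{gathered}
\end{equation}
Starting from $g_0=0$, define $g_t=g_{t-1}+\sum_{|Q|=tL}\xi_Q\phi_Q$ for
$t=1,\dots,K$. We take $\xi_Q=\epsilon_Q$ if $\sup_Q|D^sg_{t-1}|\le1$, and
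otherwise we call $Q$ \emph{stopped} and take $\xi_Q=0$. The $\xi_Q$ are
orthogonal. For small $\eta$, induction gives $|D^sg_t|\le2$ everywhere.
The function $f=g_K$ vanishes near the boundary of $Q_0$, so $\norm f_s\le C$.

It remains to see that few cubes are stopped. By \eqref{phibounds},
$|D^{s+1}g_{t-1}|\le C\eta\sum_{t'<t}2^{(t'+1)L}\le C\eta2^{tL}$. For small
$\eta$, then, $D^sg_{t-1}$ varies by at most $1/2$ on a cube of generation
$tL$. So $|D^sg_{t-1}|\ge1/2$ throughout every stopped cube of that generation.
On the other hand, orthogonality and \eqref{phibounds} give
$$\E\int|D^sg_{t-1}|^2\,\mathrm dx\le CK\eta^2L2^{-dL}\le C\eta^2\le\frac18$$
for small $\eta$. The expected fraction of stopped cubes in generation $tL$ is
thus at most $1/2$. With $\eta$ now fixed,
$$\sum_Qh_Q^2\,\E\xi_Q^2\ge\frac K2\,\eta^2L^22^{-dL}\ge\frac{\eta^2L}4
\ge c\log\log N,$$
and \eqref{heights} completes the proof.
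\end{proof}

\begin{rem}
The bad integrand need not change with $n$. For $\pi^*$ and $d=2$, the linear
maps $f\mapsto\Delta_n(f)$ from $\cc^1$ to square integrable random variables
have unbounded norms. By the uniform boundedness principle, every random
sequence has a single Lipschitz integrand whose MSE is not $O(n^{-2})$.
\end{rem}

\section{Discussion}\label{sec:dis}

Theorems~\ref{main} and~\ref{lower} determine the best order of MSE that one
equally weighted sequence can guarantee on $\cc^s$ for all measures, in every
dimension and at every smoothness. They do the same for the uniform measure.
In the uniform case scrambled digital sequences are a practical alternative,
and we regard the results for general measures as the main contribution.

The plane shows what extensibility costs. Any $\pi$ is the image under the
Hilbert curve of a measure on $[0,1]$. If $n$ is fixed, we can split that
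measure at its quantiles into $n$ strata and sample once from each, as in
\citet{LWDL}. The strata occupy intervals of total length at most $1$, and the
curve is H\"older with exponent $1/2$. So their images have a bounded sum of
squared diameters, and the Lipschitz MSE is $O(n^{-2})$ for every $\pi$.
Along a single sequence the optimal order is $n^{-2}\log\log n$.
Extensible grids lose at least a factor $\log n$, even for uniform $\pi$ and a
linear integrand (Remark~\ref{hilbertlog}).

The balanced sequence is more expensive than an extensible grid. It needs the
masses and low order moments of $\pi$ on dyadic cubes, and point $i$ uses about
$i^2$ candidates per round. After $\rho$ rounds each coordinate of the point is
known to within $2^{-\rho}$. We have not optimized this cost or the dependence
of the constants on $d$. It would be useful to have a construction with the
same rates and polylogarithmic work per point.

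\end{document}
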